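# The Consensus of Time Partitions Is a Time Partition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consensus clustering asks for a partition that has the fewest pairwise disagreements with a list of input partitions. It is hard to approximate even for three inputs. Segmentation aggregation is a polynomial-time variant in which the inputs and the output must both divide a timeline into intervals. We prove that the restriction on the output costs nothing: the best segmentation is optimal among all partitions. More generally, weighted correlation clustering has an optimal solution made of intervals for every Robinson matrix, and can therefore be solved on these matrices in quadratic time. Required for all point masses and thresholds, this property characterizes Robinson matrices. We also show that the line is the only connected one-dimensional domain where this happens. On a circle, and on every fixed graph with a branch point, the weighted consensus of connected partitions can be disconnected and is NP-hard to compute.

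## 1. INTRODUCTION

Several partitions of the same data can be combined by taking their *median*, the partition that disagrees with them on the fewest pairs of points. This is known as clustering aggregation or consensus clustering [8]. The problem is NP-hard [15], and APX-hard already for three inputs [7].

Mielikäinen, Terzi and Tsaparas [13] studied inputs that are *segmentations*, that is, partitions of a timeline into intervals. They found the best aggregate segmentation by dynamic programming. Their formulation changes consensus clustering in two ways, since it restricts the output as well as the inputs. It leaves open whether their algorithm finds the true consensus or only the best contiguous substitute for it.

A small example shows why the answer is not evident. Take a single input with three segments of lengths 1, 2 and 1, and allow the output at most two clusters. Joining the two outer segments costs 1, while every contiguous solution costs at least 2. So contiguity cannot be proved by rearranging points among a fixed number of clusters. Section 5 gives a second warning: a few extra pieces attached to a line can force two optimal clusters to alternate along it arbitrarily many times.

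Our results are the following.

- **The median of segmentations is a segmentation** (Theorem 2). For any weighted input segmentations, some median among all partitions is contiguous. The algorithm of [13] therefore solves the unrestricted problem.

- **The reason is the Robinson property** (Theorem 1). Correlation clustering has a contiguous optimum whenever affinities do not increase away from the diagonal. The affinities may have any signs and the points any masses. A converse holds too. Earlier results covered unit interval graphs [12] and weights determined by distances on a line [5].

- **No other shape has this property** (Theorem 3). On every connected one-dimensional domain other than an interval, medians can be disconnected and weighted aggregation is NP-hard.

Section 2 lists consequences and Section 3 defines the problem. Section 4 treats the line and Section 5 all other domains. Section 6 discusses related work and Section 7 concludes.

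## 2. APPLICATION DOMAINS

**Combining segmentation algorithms:** When several methods divide a genome into blocks, one might hope to fit them better by letting a label recur in distant blocks. Theorem 2 shows that this never lowers the number of disagreements.

**Bayesian change-point analysis:** A standard summary of a posterior over partitions minimizes the expected Binder loss [6], which counts wrongly joined and wrongly separated pairs. If the posterior is supported on segmentations, the resulting affinities are Robinson for any two positive penalties. The minimizer over all partitions can then be computed exactly from the pairwise posterior probabilities.

**Clustering segmentations:** In $k$-median clustering of segmentations, each representative is a median of its group. Nothing is lost by requiring the representatives to be segmentations.

**Data without a given timeline:** It is enough that *some* order makes all input clusterings contiguous (Corollary 1). This holds, for example, when they are prunings of one dendrogram.

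## 3. THE UNRESTRICTED AGGREGATION PROBLEM

### 3.1 Problem definition

A *domain* $X$ is a finite connected graph with at least one edge and positive rational edge lengths. We view it as a continuous space, and write $|A|$ for the length of a subset $A$. A timeline is a domain that is an interval.

A *partition* of $X$ consists of finitely many measurable *clusters*. Partitions that differ on a set of length zero are identified. A *segmentation* is a partition with connected clusters, and input segmentations have rational breakpoints. The *disagreement distance* $D_A(P,Q)$ is the measure of the unordered pairs of points that share a cluster in exactly one of $P$ and $Q$.

PROBLEM 1 (UNRESTRICTED AGGREGATION). *Given segmentations $S_1,\dots,S_m$ of $X$ and positive rational weights $\lambda_1,\dots,\lambda_m$, find a partition $P$ of $X$ that minimizes*
$$C(P)=\sum_{i=1}^m\lambda_iD_A(P,S_i).$$

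We call a minimizer a *median*. The problem of [13] is the case of a timeline with unit weights, with the added requirement that $P$ be a segmentation.

### 3.2 From disagreements to affinities

Fix a segmentation $U$ that refines all the inputs, and call its parts of positive length *atoms*. On a timeline we take the union segmentation of [13]. The *affinity* $w(x,y)$ of atoms $x,y$ is the total weight of the inputs that join them, minus the total weight of those that separate them. For a partition $P$ of the atoms, write $x\sim y$ if $x$ and $y$ share a cluster. The *value* of $P$ is
$$V(P)=\sum_{\{x,y\}:\ x\ne y,\ x\sim y}|x|\,|y|\,w(x,y). \tag{1}$$
For a general symmetric $w$ and positive masses $|x|$, maximizing (1) is weighted correlation clustering [3].

LEMMA 1. *No median splits an atom. The medians are exactly the partitions of the atoms that maximize $V$.*

PROOF. Joining a point of $x$ to a point of $y$, instead of separating them, lowers the cost of that pair by $w(x,y)$. Hence, for a constant $C_0$,
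$$C(P)=C_0-\frac12\sum_{A\in P}\sum_{x,y}w(x,y)\,|A\cap x|\,|A\cap y|.$$
Fix an atom $x$ and the assignment of all points outside it. Since $w(x,x)=\sum_i\lambda_i>0$, the cost is strictly concave in the vector $(|A\cap x|)_{A\in P}$. This vector ranges over a simplex, whose vertices put all of $x$ in one cluster. So if $x$ is split, moving all of it to a suitable cluster strictly lowers the cost. We can do this for each atom in turn. Once no atom is split, the diagonal terms are constant and $C(P)$ equals a constant minus $V(P)$. □

## 4. AGGREGATION ON A LINE

In this section the atoms are numbered $1,\dots,n$ from left to right.

DEFINITION 1. *A symmetric real matrix $w$ is* Robinson *if*
$$w(x,z)\le\min\{w(x,y),\,w(y,z)\}\qquad\text{whenever }x<y<z.$$

The diagonal plays no role, and subtracting a constant preserves the property.

### 4.1 Optimal clusters are intervals

A *run* of a partition is a maximal block of consecutive atoms that belong to one cluster. For disjoint sets of atoms $R\neq\emptyset$ and $B$, define the *attraction* of $R$ to $B$ by
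$$a(R,B)=\frac1{|R|}\sum_{x\in R}\sum_{y\in B}|x|\,|y|\,w(x,y).$$
Attraction is an average over $R$ and a sum over $B$. For a run $R$ of a cluster $A$, let
$$u(R)=a(R,A\setminus R).$$
Making $R$ a cluster of its own changes $V$ by $-|R|\,u(R)$. Moving $R$ to another cluster $B$ changes $V$ by $|R|\,(a(R,B)-u(R))$.

The next lemma says that, in total, a cluster attracts the runs that interrupt it at least as strongly as its own runs.

LEMMA 2. *Let $w$ be Robinson, and let $A$ be a cluster with runs $R_1,\dots,R_k$ from left to right. For $i<k$, let $G_i$ be the run of the partition that immediately follows $R_i$. Then*
$$\sum_{i=1}^{k}u(R_i)\le\sum_{i=1}^{k-1}a(G_i,A).$$

PROOF. Put $A_i^-=R_1\cup\dots\cup R_i$ and $A_i^+=R_{i+1}\cup\dots\cup R_k$, with $A_0^-=A_k^+=\emptyset$. The run $G_i$ lies strictly between $R_i$ and $R_{i+1}$.

For $x\in R_i$, $y\in G_i$ and $z\in A_i^+$ we have $x<y<z$, so $w(x,z)\le w(y,z)$. Averaging over $x$ and $y$ and summing over $z$, all according to mass, gives
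$$a(R_i,A_i^+)\le a(G_i,A_i^+).$$
The mirror argument gives
$$a(R_{i+1},A_i^-)\le a(G_i,A_i^-).$$
Add both inequalities over $i=1,\dots,k-1$. The right sides add up to $\sum_i a(G_i,A)$. The left sides add up to $\sum_i u(R_i)$, because $u(R_i)=a(R_i,A_{i-1}^-)+a(R_i,A_i^+)$. □

THEOREM 1.

*(a) Let $w$ be Robinson and let the masses be positive. If $P$ maximizes $V$, then so does the segmentation formed by the runs of $P$.*

*(b) Conversely, let $w$ be symmetric. Suppose that for every constant $c$ and all positive masses, some segmentation maximizes the value with affinities $w-c$. Then $w$ is Robinson.*

PROOF. (a) No run of $P$ gains by leaving its cluster. So for every run $R$ and every cluster $B$ that does not contain it,
$$u(R)\ge0\qquad\text{and}\qquad a(R,B)\le u(R). \tag{2}$$
Call a run *open* if it is not the last run of its cluster. Let $\mathcal G$ be the set of runs that immediately follow an open run.

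Sum Lemma 2 over all clusters. A run has at most one predecessor, so each member of $\mathcal G$ occurs exactly once on the right. The second inequality of (2) then gives
$$\sum_{\text{all runs }R}u(R)\le\sum_{G\in\mathcal G}u(G).$$
All terms are nonnegative. Therefore $u(R)=0$ for every run $R\notin\mathcal G$.

Suppose that $P$ is not a segmentation, and let $R$ be its leftmost open run. Then $R\notin\mathcal G$, so $u(R)=0$. Making $R$ a cluster of its own gives an optimal partition with the same runs and one more cluster. Repeating this step makes every run a cluster.

(b) Suppose that $w$ is not Robinson. By symmetry we may assume $w(x,z)>w(x,y)$ for some $x<y<z$. Choose $c$ strictly between these two numbers. Give $x,z,y$ the masses $1,\varepsilon,\varepsilon^2$ respectively, and give every other atom mass $\varepsilon^3$.

Joining $x$ and $z$ earns a positive multiple of $\varepsilon$. Joining $x$ and $y$ loses a positive multiple of $\varepsilon^2$. All other pairs together contribute $O(\varepsilon^3)$. For small $\varepsilon$, every optimal partition therefore has $x\sim z$ and $x\not\sim y$, and is not a segmentation. □

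### 4.2 Computing the median

THEOREM 2. *On a timeline, every instance of Problem 1 has a median that is a segmentation. If the inputs have $N$ segments in total and define $n$ atoms, such a median can be found with $O(N\log N+n^2)$ arithmetic operations and comparisons.*

PROOF. An input that joins atoms $x<z$ also joins both of them to every atom in between. Hence $w$ is Robinson, and the first claim follows from Lemma 1 and Theorem 1(a).

It remains to optimize over segmentations, which is a standard dynamic program as in [13]. Sort the breakpoints, and tabulate the total weight of input segments by their first and last atom. Two-dimensional prefix sums of this table give all affinities in $O(n^2)$ steps. Let $v(i,j)$ be the value of the cluster $\{i,\dots,j\}$, with $v(i,j)=0$ for $i\ge j$. For $i<j$,
$$v(i,j)=v(i+1,j)+v(i,j-1)-v(i+1,j-1)+|i|\,|j|\,w(i,j).$$
The best value $F(j)$ of a segmentation of the first $j$ atoms satisfies $F(0)=0$ and
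$$F(j)=\max_{1\le i\le j}\{F(i-1)+v(i,j)\}.$$
Both recursions take $O(n^2)$ steps. □

Préa and Fortin [14] give an $O(n^2)$ algorithm that finds an order making a symmetric matrix Robinson, whenever one exists. Running it before the dynamic program gives the following.

COROLLARY 1. *Weighted correlation clustering can be solved exactly in $O(n^2)$ steps for every $n\times n$ matrix that is Robinson in some order. The order need not be given.*

A partition can even be replaced by segmentations before the inputs are known.

COROLLARY 2. *For every partition $P$ of a finite discrete timeline, there is a random segmentation $Q$ such that*
$$\mathbb E\,D_A(Q,S)\le D_A(P,S)\qquad\text{for every segmentation }S.$$

PROOF. Consider the finite game in which one player picks a segmentation $Q$, the other picks a segmentation $S$, and the first pays $D_A(Q,S)-D_A(P,S)$. Any distribution of $S$ defines Robinson affinities on the points. By Theorem 1(a), some $Q$ then has expected payment at most zero. The minimax theorem gives one distribution of $Q$ that achieves this against every $S$. □

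## 5. ALTERNATIVE DOMAINS

Daily activity is naturally recorded on a circle, and other data lie on branching structures. Neither conclusion of Theorem 2 survives on such domains.

THEOREM 3. *Fix a domain $X$ that is not an interval. Then Problem 1 on $X$ has instances in which no median is a segmentation, and it is NP-hard when weights and breakpoints are written in binary.*

Such a domain either has a vertex of degree at least three (the *branch case*) or is a circle (the *circle case*). In both cases we force two clusters to alternate along a chain of atoms. We then place light atoms along the chain, each equally attracted to the two clusters.

### 5.1 Realizing affinities

LEMMA 3. *Let $U$ be a segmentation of $X$ into atoms. Let $Y$ and $K_1,\dots,K_r\subseteq Y$ be connected unions of atoms, and let $c_1,\dots,c_r,\gamma$ be positive rationals. There is an instance with $r+2$ inputs in which*
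$$w(x,y)=\sum_{j:\ x,y\in K_j}c_j-\gamma$$
*for distinct atoms $x,y$ of $Y$. In every median, each atom outside $Y$ is a cluster of its own.*

PROOF. For a connected union of atoms $K$, let $S(K)$ consist of $K$ and the remaining single atoms. Take the inputs $S(K_j)$ with weights $c_j/2$, the input $S(Y)$ with weight $\sum_jc_j/2$, and the input $U$ with weight $\gamma$. These give the stated affinities. An atom outside $Y$ has negative affinity to every other atom, so it stays alone. □

Scaling all lengths in $Y$ by one factor does not change the optimal partitions of its atoms. We therefore specify lengths only up to scale.

### 5.2 The construction

We reduce from the NP-complete problem PARTITION [9]: given positive integers $s_1,\dots,s_k$ with sum $\sigma$, decide whether some of them sum to $\sigma/2$. Put
$$L=2k+4,\qquad\delta=4^{-2L},\qquad M=16/\delta,\qquad\eta=\delta/M.$$

The *chain* consists of *anchors* $1,\dots,L$ in this order, where anchor $i$ has length $4^{-i}$. For $j=1,\dots,k$, an *item* $t_j$ of length $\varepsilon s_j$ is inserted between anchors $2j+2$ and $2j+3$. In Lemma 3 we use the following sets.

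- For $1\le i\le L-2$, the *window* stretching from anchor $i$ to anchor $i+2$ has weight 1.
- For each $j$, the set consisting of anchor $2j+2$ and item $t_j$ has weight $d_j$.

The numbers $d_j$ and $\varepsilon$ are chosen in Section 5.3. None of these sets contains two items. We now add *seed* atoms of length $M$.

*Branch case.* Choose three short arms at a branch point. The first carries the chain, with anchor 1 containing the branch point. The other two are seeds $\alpha$ and $\beta$. The arms form $Y$, and the components of $X\setminus Y$ are the remaining atoms. Add the set $\{\alpha,1\}$ with weight $24/M$ and the set $\{\beta,1,2\}$ with weight $16/M$. Take $\gamma=\eta$, so that every pair has *baseline* affinity $-\eta$.

*Circle case.* One seed $\alpha$ closes the chain into the circle $Y=X$. Add the set $\{\alpha,1\}$ with weight $4/M$. Take $\gamma=\delta$, and add the complement of anchor 2, which is an arc, with weight $\delta-\eta$. These last two choices give baseline affinity $-\delta$ to pairs containing anchor 2, and $-\eta$ to all other pairs.

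The anchors and seeds form the *skeleton*. Let $O$ consist of $\alpha$ and the odd anchors. Let $E$ consist of the even anchors, together with $\beta$ if it is present.

LEMMA 4. *The value of $\{O,E\}$ exceeds that of every other partition of the skeleton by more than $\delta$.*

PROOF. We write the value as a sum of three parts, using brackets for indicators.

The *seed part* in the branch case is
$$6[\alpha\sim1]+4[\beta\sim1]+[\beta\sim2]-16[\alpha\sim\beta].$$
It equals 7 if $\alpha\sim1$, $\beta\sim2$ and $\alpha\not\sim\beta$, and is at most 6 otherwise. In the circle case the seed part is
$$[\alpha\sim1]-[\alpha\sim2].$$
It equals 1 if $\alpha\sim1$ and $\alpha\not\sim2$, and is at most 0 otherwise. In both cases $\{O,E\}$ attains the maximum, and attaining it forces $1\not\sim2$.

The *window part* comes from the pairs $(1,2),(1,3),(2,3),(2,4),(3,4),\dots$, whose index sums are $3,4,5,\dots$. When joined, the pair with index sum $s$ contributes $4^{-s}$ times the number of windows containing it. That number is 1 for a pair $(i,i+2)$ and at most 2 for a pair $(i,i+1)$. The window part therefore lies in $[0,1/24]$.

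The *remainder* consists of the baseline terms not counted in the seed part. The anchors have total length less than $1/3$. So the remainder is nonpositive and has absolute value at most $2\eta M/3+\delta/18<\delta$.

Let $P\ne\{O,E\}$. If $P$ does not maximize the seed part, it loses at least $1-1/24-\delta>\delta$.

Otherwise $P$ agrees with $\{O,E\}$ on the pair $(1,2)$. It must disagree on a later pair of the list, since agreement on all of them would give $P=\{O,E\}$. The first such pair is not of the form $(i,i+1)$, because the two preceding agreements $i-1\not\sim i$ and $i-1\sim i+1$ imply $i\not\sim i+1$. So it is a pair $(i,i+2)$ that $P$ separates, with index sum $s\le2L-2$. In the window part, $P$ loses at least
$$4^{-s}-2\sum_{s'>s}4^{-s'}=\frac{4^{-s}}3\ge\frac{16\delta}3.$$
It recovers less than $\delta$ in the remainder, so it again loses more than $\delta$. □

### 5.3 Placing the items

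PROOF OF THEOREM 3. Fix $j$, and put $i=2j+2$ and $g=4^{-(i+2)}$. Note that $g>\delta$. Item $t_j$ shares one window with each of the anchors $i-1$ and $i+2$, and two windows with each of $i$ and $i+1$. Since $i$ is even,
$$a(t_j,O)=72g-e_O,\qquad a(t_j,E)=33g+16g\,d_j-e_E,$$
where $e_O,e_E\in[0,2\delta]$ come from the baseline affinities. Choose
$$d_j=\frac{39g-e_O+e_E}{16g}>0.$$
The two attractions then have a common value $f_j>\delta$.

All affinities in $Y$ are now fixed. Put
$$\Gamma=1+\max_j\sum_{x\text{ in the skeleton}}|x|\,|w(t_j,x)|,\qquad\varepsilon=\frac{\delta}{4\Gamma\sigma}.$$
Any two items have affinity $-\eta$. The terms of $V$ that involve an item thus have total absolute value at most
$$\varepsilon\sigma(\Gamma-1)+\eta(\varepsilon\sigma)^2\le\delta/4.$$
By Lemmas 1 and 4, every median restricts to $\{O,E\}$ on the skeleton. Anchors 2 and 4 then cut anchor 3 off from the rest of its cluster. Hence no median is a segmentation.

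In a median, every item lies with $O$ or with $E$. Indeed, any other cluster in $Y$ contains only items, so an item $t_j$ loses nothing by leaving it. By joining $O$, the item gains at least $\varepsilon s_j(f_j-\eta\varepsilon\sigma)>0$.

Let $\sigma_O$ and $\sigma_E$ be the sums of the $s_j$ placed with $O$ and with $E$. Each item is equally attracted to the two, so
$$V=\text{constant}-\frac{\eta\varepsilon^2}{2}\,(\sigma_O^2+\sigma_E^2),\qquad\sigma_O+\sigma_E=\sigma.$$
A median therefore minimizes $|\sigma_O-\sigma_E|$, which decides PARTITION. The instance has $O(k)$ inputs and atoms, and all its numbers have polynomially many bits. □

## 6. RELATED WORK

Segmentation aggregation, its dynamic program and the restriction to boundaries of the union segmentation are due to [13]. Lemma 1 extends that restriction to arbitrary output partitions. For general inputs, consensus clustering has been studied mainly through approximation, with ratios $4/3$ in [1] and, more recently, $1.21$ in [2].

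The closest predecessor of Theorem 1 is Mannaa's polynomial algorithm for cluster editing on unit interval graphs [12], which rests on the existence of a contiguous optimum. In our notation this is the case of Robinson matrices with entries $\pm1$. Bellitto et al. [5] carry this approach over to weights that decrease with the distance between points on a line.

The affinities of segmentation aggregation need not have either form. On five points, take two copies of $12|3|4|5$, two copies of $1|23|4|5$ and one copy of $1|2|345$. Then $w(1,2)>w(3,4)$ and $w(2,3)>w(4,5)$, but $w(1,3)<w(3,5)$. No nonincreasing function of distance along the timeline has these three properties, however the points are spaced.

Batagelj et al. [4] prove contiguity for several clustering criteria on Robinson dissimilarities with a prescribed number of clusters. The example in Section 1 shows that such a statement is false for our objective. Laurent and Seminaroti [11] solve the quadratic assignment problem for a Robinson similarity and a Robinson dissimilarity when one of them is Toeplitz. Lange and Andres [10] study correlation clustering on paths and trees, with connectivity of the output imposed as a constraint.

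## 7. CONCLUDING REMARKS

Segmentation aggregation is exactly consensus clustering with contiguous inputs. Among connected one-dimensional domains, the interval is the only one on which a connected median always exists. Unless P = NP, it is also the only one on which weighted medians can be computed in polynomial time.

Two questions are not settled here. The reduction in Theorem 3 uses numbers of exponential magnitude, so it proves only weak NP-hardness and leaves the case of unweighted inputs open. Also, Lemma 2 relies on the objective being a sum over pairs. We have not been able to prove Theorem 2 for the entropy distance of [13], though we conjecture that a contiguous median always exists there too.
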